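# The exact *a priori* probabilistic bound for large ellipsoidal uncertainty sets: unknown probability distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ellipsoidal uncertainty set of radius $\Omega$ is usually justified by Hoeffding's inequality, which bounds the probability of constraint violation by $\exp(-\Omega^2/2)$. We determine the best possible replacement for this bound for all sufficiently large $\Omega$, when the uncertain parameters are independent, have known means and ranges, and are unrestricted in number. It is the largest member of an explicit family of binomial tails, and it is attained by about $\Omega^6/324$ identically distributed two-point parameters with equal coefficients. Its ratio to the standard normal tail is $1+9/\Omega^2+o(\Omega^{-2})$. When each mean is the midpoint of its interval, the optimal ratio is $1+3/\Omega^2+o(\Omega^{-2})$, with or without symmetry. The same holds for bounded means if the set is enlarged by the box of possible means. The radius beyond which the exact formula holds is not computed.

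## 1. Introduction

A robust counterpart requires a constraint to hold for every parameter point in an uncertainty set. An *a priori* bound converts the size of the set into a guarantee on the probability of constraint violation, and any slack in the bound is paid for in the objective function. For the ellipsoidal and interval + ellipsoidal sets, the standard guarantee is $\exp(-\Omega^2/2)$ (Ben-Tal and Nemirovski, 2000; Li et al., 2012), which is Theorem 2 of Hoeffding (1963).

Guzman et al. (2016) tightened this guarantee and extended it to bounded means. Their Lemma 3 shows that equal coefficients are the worst case for an exponential *estimate* of the violation probability. For polyhedral sets and symmetric parameters they could use the exact tail inequality of Dzindzalieta et al. (2012), but no such tool was available for the ellipsoid. This leaves two questions. Which coefficients and distributions are worst for the probability *itself*, and how large is that probability?

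Let $Q$ be the standard normal tail. Every dimension-free bound is at least $Q(\Omega)$ by the central limit theorem, and much work has gone into the factor in front of it.

- For mean-zero variables in $[-1,1]$, Pinelis (1994) proved the factor $2e^3/9\approx4.46$ conjectured by Eaton (1974).
- In Hoeffding's general setting, Pinelis (2006) proved the factor $5!(e/5)^5\approx5.70$. Bentkus (2004) obtained related comparisons with binomial tails.
- For symmetric signs, Bentkus and Dzindzalieta (2015) found the best constant factor, about $3.18$. Pinelis (2012) obtained the factor $1+14.11/\Omega$, which settled a conjecture of Efron (1969) that the factor tends to one.

Owhadi et al. (2013) studied the exact problem with prescribed ranges for two and three variables. Austern and Mackey (2022) gave asymptotically Gaussian bounds for many identically distributed variables. We know of no dimension-free bound with factor tending to one that does not assume symmetry.

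Our main result (Theorem 3) is that, for all sufficiently large $\Omega$, the optimal bound in Hoeffding's setting is

$$\max_{k,m}\ \Pr\left\{\mathrm{Bin}\left(k,\ \frac mk-\frac{\Omega}{2\sqrt k}\right)\ge m\right\}.$$

Thus unequal coefficients, unequal means and general distributions do no more harm than a binomial, and the worst case has finite dimension. We also show that the optimal factor is $1+(9+o(1))/\Omega^2$ in Hoeffding's setting (Theorem 1). It is $1+(3+o(1))/\Omega^2$ under each of the three assumptions considered by Guzman et al. (Theorem 2). This removes symmetry from Efron's conjecture. Even for symmetric signs, it improves the order $1/\Omega$ to the sharp order and constant.

Several of our tools are classical. Exponential tilting followed by the Berry–Esseen theorem is used as in Talagrand (1995) and Fan et al. (2012). The lattice correction goes back to Esseen (1945), and its control by Fourier majorants to Prawitz (1972); see also Chistyakov (2002). Conditioning on one summand follows Bobkov et al. (2001). The new steps show that a nearly worst sum is nearly a lattice sum, and that it can then be rounded and split into a binomial with no loss at all.

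## 2. Background

Consider one uncertain constraint,

$$\sum_j c_jx_j+\sum_{j\in J}\xi_j\hat c_jx_j\le b,\tag{1}$$

where the $\xi_j$ are independent. We distinguish four levels of information.

- **(K)** $\mathbf E\xi_j=0$, and $\xi_j$ lies in an interval of length 2, in any position.
- **(C)** $\mathbf E\xi_j=0$ and $|\xi_j|\le1$.
- **(S)** $\xi_j$ is symmetric and $|\xi_j|\le1$.
- **(M)** $|\xi_j|\le1$ and $|\mathbf E\xi_j|\le\bar\mu_j$.

Case (K) describes any bounded parameter with known mean, where $\hat c_j$ is half of its range. The ellipsoidal set is $\{\|\xi\|_2\le\Omega\}$. In case (M) we add to it the box $\prod_j[-\bar\mu_j,\bar\mu_j]$, as in Ben-Tal et al. (2009). The interval + ellipsoidal set is the intersection of the resulting set with the box of possible values of $\xi$.

Let $x$ be feasible for either robust counterpart. The possible values of $\xi$ that violate (1) form a convex set disjoint from the ellipsoidal set. By separation, there is a unit vector $\delta$ such that violation implies $\sum_j\delta_j\xi_j\ge\Omega$. In case (M) the right side is $\Omega+\sum_j|\delta_j|\bar\mu_j$. After changing signs we may take $\delta_j\ge0$. The same argument applies to any constraint function that is concave in $\xi$.

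Define

$$H(\Omega):=\sup\ \Pr\Big\{\sum_{j=1}^n\delta_j\xi_j\ge\Omega\Big\},\tag{2}$$

where the supremum is over all $n$, all $\delta\ge0$ with $\|\delta\|_2\le1$, and all distributions satisfying (K). Let $H_0$ be the same supremum under the extra condition $\xi_j\le1$, and let $H_s$ be the supremum under (S). Then $H_s\le H_0\le H$.

The function $H$ is an *a priori* bound in case (K), and $H_0$ is one in cases (C), (S) and (M). To see this for (M), first increase each $\xi_j$ within $[-1,1]$ until its mean is nonnegative, and then subtract that mean.

Conversely, take $\hat c_jx_j=\delta_j$ with $\|\delta\|_2=1$, and choose $b$ so that the ellipsoidal counterpart is active. The violation probability is then $\Pr\{\sum_j\delta_j\xi_j>\Omega\}$. The lower bounds proved below also hold, as suprema, with this strict inequality. They therefore show sharpness for both uncertainty sets.

Finally, $H$ is the optimal form of Hoeffding's inequality. It is the smallest function such that

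$$\Pr\Big\{\sum_j(Y_j-\mathbf EY_j)\ge t\Big\}\le H\left(\frac{2t}{(\sum_j\ell_j^2)^{1/2}}\right),\qquad t>0,$$

for all independent $Y_j$ lying in intervals of lengths $\ell_j$.

## 3. Preliminaries

A bounded mean-zero distribution is a mixture of mean-zero distributions on at most two points of the same interval. After deleting constant terms and scaling up, we find that $H(\Omega)$ is the supremum of $F:=\Pr\{S\ge\Omega\}$ over *configurations*

$$S=\sum_ja_j(\eta_j-\mu_j),\qquad a_j>0,\qquad\sum_ja_j^2=1.\tag{3}$$

Here the $\eta_j\in\{-1,1\}$ are independent, with means $\mu_j\in(-1,1)$. A configuration is *competitive* if $F\ge Q(\Omega)$.

Asymptotic notation refers to an arbitrary sequence $\Omega\to\infty$, with one configuration for each $\Omega$. Since the sequence is arbitrary, the estimates are uniform and we may pass to subsequences. Positive constants $c,C$ may change from line to line.

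Let $X$ be bounded with mean zero, let $\Lambda(v)=\ln\mathbf Ee^{vX}$, and let $\Pr_v$ have density $e^{vX-\Lambda(v)}$. Jensen's inequality gives

$$\Pr\nolimits_v(A)\ge\Pr(A)\exp\big(v\,\mathbf E[X\mid A]-\Lambda(v)\big).\tag{4}$$

If $\Lambda(v)\le\sigma^2v^2/2$ for all $v$, it follows that $\mathbf E[X\mid A]\le\sigma\sqrt{2\ln(1/\Pr(A))}$.

Tilting a sign of mean $\mu$ by $e^{u\eta}$ changes its mean to

$$\mu(u)=\frac{\mu\cosh u+\sinh u}{\cosh u+\mu\sinh u},\qquad\text{and}\qquad\mu'(u)=1-\mu(u)^2.$$

Hence $|\mu(u)-\mu|\le|u|$ for real $u$, and

$$\ln\mathbf Ee^{u(\eta-\mu)}=\frac{u^2}2-d(u,\mu),\qquad d(u,\mu):=\int_0^u(u-v)\mu(v)^2\,dv.$$

We approximate $d$ by

$$d_0(u,\mu):=\frac{u^2\mu^2}2+\frac{u^3\mu}3+\frac{u^4}{12}=\frac{u^2}2\Big(\mu+\frac u3\Big)^2+\frac{u^4}{36}.\tag{5}$$

For real $u$, this lies between constant multiples of $u^2(\mu^2+u^2)$. The term $u^4/36$ corresponds to the refinement of Hoeffding's exponent by Krafft and Schmitz (1969).

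**Lemma 1.** *Uniformly in $\mu\in(-1,1)$:*

*(a) $d(u,\mu)=d_0(u,\mu)+O\big(|u|^3(\mu^2+|u|^2)\big)$ for complex $|u|\le1/2$;*

*(b) $d(u,\mu)\ge cu^2\min\{1,\mu^2+u^2\}$ for real $u>0$.*

*Proof.* For $|v|\le1/2$, the denominator of $\mu(v)$ is bounded away from zero, so $|\mu(v)|\le C(|\mu|+|v|)$. The identity $\mu(v)=\mu+v-\int_0^v\mu(t)^2dt$ gives
$$\mu(v)^2=(\mu+v)^2+O\big(|v|(\mu^2+|v|^2)\big).$$
Integrating proves (a), and hence (b) for small $u$. For the remaining $u$, use $\mu(v)=\tanh(v+\operatorname{artanh}\mu)$. This shows that $|\mu(v)|\ge\tanh(u/8)$ on at least half of $[0,u/2]$. ∎

For a configuration, put

$$u_j=\Omega a_j,\qquad\tilde\mu_j=\mu_j(u_j),\qquad D=\sum_jd(u_j,\mu_j),\qquad y=\sum_ja_j^3.$$

The Cauchy–Schwarz inequality gives $y^2\le\sum_ja_j^4$. A tilde will denote the measure tilted by $e^{\Omega S}$. Let $g(x)=e^{-\Omega x}\mathbf 1_{\{x\ge0\}}$ and $\gamma=\mathbf Eg(Z)$, where $Z$ is standard normal. Then $\gamma\sim1/(\Omega\sqrt{2\pi})$ and

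$$\frac F{Q(\Omega)}=e^{-D}\,\frac{\tilde{\mathbf E}g(S-\Omega)}\gamma.\tag{6}$$

Let $S^\circ$ be normal, with the tilted mean and variance of $S$.

We use the Berry–Esseen theorem in the following form. If a sum of independent variables has variance bounded below, its distribution function is within $C$ times the sum of the third absolute central moments of the matching normal distribution function. Since $g$ has total variation 2, expectations of its translates obey the same estimate.

**Lemma 2.** *A competitive configuration has $D=O(\Omega^{-2})$. Whenever $D=O(\Omega^{-2})$, we have*

$$\sum_ja_j^4=O(\Omega^{-6}),\qquad\sum_ja_j^2(\mu_j^2+\tilde\mu_j^2)=O(\Omega^{-4}),\qquad\max_ja_j=O(\Omega^{-3/2}),\tag{7}$$

$$\tilde{\mathbf E}S=\Omega+O(\Omega^{-3}),\qquad\widetilde{\mathrm{Var}}\,S=1+O(\Omega^{-4}),\qquad D=\sum_jd_0(u_j,\mu_j)+o(\Omega^{-2}).\tag{8}$$

*Moreover, $\mathbf Eg(S^\circ-\Omega)=\gamma(1+O(\Omega^{-4}))$ and $F/Q(\Omega)=1-D+O(\Omega y)+O(\Omega^{-4})$.*

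*Proof.* Suppose first that $D=o(1)$. By Lemma 1, $\max_ju_j\to0$ and $D=(1+o(1))\sum_jd_0(u_j,\mu_j)$. Hence
$$\sum_ja_j^4=O(D/\Omega^4),\qquad\sum_ja_j^2(\mu_j^2+\tilde\mu_j^2)=O(D/\Omega^2).$$
Also,
$$\tilde{\mathbf E}S=\Omega-\sum_ja_j\int_0^{u_j}\mu_j(v)^2dv=\Omega+O(D/\Omega),\qquad\widetilde{\mathrm{Var}}\,S=1-\sum_ja_j^2\tilde\mu_j^2.$$
The density of $S^\circ-\Omega$ at $x$ therefore differs from the standard normal density by $O(D|x|/\Omega+D/\Omega^2)$. This gives $\mathbf Eg(S^\circ-\Omega)=\gamma(1+O(D/\Omega^2))$. By (6) and the Berry–Esseen theorem,

$$F/Q(\Omega)=e^{-D}\big(1+O(D/\Omega^2)+O(\Omega y)\big),\qquad y=O(\sqrt D/\Omega^2).\tag{9}$$

This proves every assertion except the first.

Now let the configuration be competitive. Since $g\le1$, equation (6) gives $D=O(\ln\Omega)$. Let $I=\{j:a_j\le\Omega^{-3/2}\}$. Lemma 1(b) gives
$$\sum_{j\notin I}a_j^2=O(D/\Omega),\qquad\sum_{j\in I}a_j^2\tilde\mu_j^2=O(D/\Omega^2).$$
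The terms indexed by $I$ thus have tilted variance $1-o(1)$. Condition on the other terms and apply the Berry–Esseen theorem to obtain
$$\tilde{\mathbf E}g(S-\Omega)\le\frac{1+o(1)}{\Omega\sqrt{2\pi}}+O(\Omega^{-3/2})=(1+o(1))\gamma.$$
By (6), $D=o(1)$. Then (9) and $F\ge Q(\Omega)$ give $D=O(\sqrt D/\Omega)$, so $D=O(\Omega^{-2})$. ∎

To identify the term $O(\Omega y)$, we use Beurling's function (Vaaler, 1985). It provides a decomposition $\mathbf 1_{[0,\infty)}=\beta-\psi$, where $\beta'$ is integrable, the Fourier transform of $\beta'$ is supported in $[-2\pi,2\pi]$, and $\int\psi=1/2$. Explicitly, $\psi(0)=0$ and

$$\psi(x)=\frac{\sin^2\pi x}{\pi^2}\times\begin{cases}x^{-1}-\sum_{n\ge1}(x+n)^{-2},&x>0,\\ \sum_{n\ge0}(|x|+n)^{-2}-|x|^{-1},&x<0.\end{cases}$$

The midpoint and trapezoidal inequalities for the convex function $t^{-2}$ give

$$\psi(x)\ge\frac{\sin^2\pi x}{3\pi^2(1+x^2)}.\tag{10}$$

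Set $h=2y$, $Y=(S-\Omega)/h$ and $Y^\circ=(S^\circ-\Omega)/h$. Define

$$G(x):=\frac{\sqrt{2\pi}}h\Big(\widetilde{\Pr}\{Y\ge x\}-\Pr\{Y^\circ\ge x\}\Big).$$

Let $\nu$ be $\sqrt{2\pi}/h$ times the tilted law of $Y$.

**Lemma 3.** *Suppose that $D=O(\Omega^{-2})$ and $y\ge c\Omega^{-3}$. Then*

$$F/Q(\Omega)=1-D+2\Omega y\,G(0)+o(\Omega^{-2}),\tag{11}$$

*and, for each fixed $\rho\in(0,1)$,*

$$G(0)=\frac1{2\rho}-\int\psi(\rho x)\,\nu(dx)+o(1).\tag{12}$$

*In particular $G(0)\le1/2+o(1)$. If $Y$ is integer-valued, then $G(0)\to1/2$.*

*Proof.* The Berry–Esseen theorem gives $\|G\|_\infty=O(1)$. We first show that

$$\|K*G\|_\infty\to0\tag{13}$$

for every fixed integrable $K$ whose Fourier transform is supported in $[-2\pi\rho,2\pi\rho]$.

Let $\chi$ be the tilted characteristic function of $S$, and let $\chi^\circ$ be that of $S^\circ$. By Fourier inversion, it suffices to prove
$$\int_{|v|\le\pi\rho/y}\frac{|\chi(v)-\chi^\circ(v)|}{|v|}\,dv=o(h).$$
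We have

$$|\chi(v)|^2=\prod_j\big(1-(1-\tilde\mu_j^2)\sin^2a_jv\big).\tag{14}$$

Fix $\rho'\in(\rho,1)$. By Markov's inequality, the indices with $a_j\le y/\rho'$ have $\sum a_j^2\ge1-\rho'$. For these indices $|a_jv|\le\pi\rho/\rho'<\pi$ throughout the range of integration. Hence (7) and (14) give $|\chi(v)|\le e^{-c_\rho v^2}$ on that range.

For $|v|\le\Omega$, Lemma 1(a) gives
$$\ln\frac{\chi(v)}{\chi^\circ(v)}=O\Big(|v|^3\sum_ja_j^3|\tilde\mu_j|+v^4\sum_ja_j^4\Big)=O\big(\Omega^{-5}(|v|^3+v^4)\big),$$
where the last step uses (7) and the Cauchy–Schwarz inequality. The integral is therefore $O(\Omega^{-5})=o(h)$, which proves (13).

Put $\theta=\Omega h$, which tends to zero, and let $k_\theta(x)=\theta e^{-\theta x}\mathbf 1_{\{x\ge0\}}$. Then
$$\tilde{\mathbf E}g(S-\Omega)-\mathbf Eg(S^\circ-\Omega)=\frac h{\sqrt{2\pi}}\Big(G(0)-\int k_\theta G\Big).$$
Take $K$ in (13) even, with $\int K=1$. We have $\|k_\theta-k_\theta*K\|_1\to0$, so the boundedness of $G$ and (13) give $\int k_\theta G\to0$. Equation (11) now follows from (6) and Lemma 2.

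Next, write $\mathbf 1_{\{x\ge0\}}=\beta(\rho x)-\psi(\rho x)$. This gives
$$G(0)=\int\rho\beta'(\rho x)G(x)\,dx-\int\psi(\rho x)\,\nu(dx)+\frac{\sqrt{2\pi}}h\mathbf E\psi(\rho Y^\circ).$$
The first term tends to zero by (13). By (8), $\sqrt{2\pi}/h$ times the density of $Y^\circ$ is bounded and tends to 1 pointwise. The last term therefore tends to $1/(2\rho)$, which proves (12). Letting $\rho\uparrow1$ gives $G(0)\le1/2+o(1)$.

The same argument applied to $-1-Y$ gives $G(-1+)\ge-1/2-o(1)$. If $Y$ is integer-valued, then $G(0)=G(-1+)+1+o(1)$. This proves the last assertion. ∎

If $\Omega^3y\to0$, Lemma 2 applies in place of Lemma 3. In either case, every competitive configuration satisfies

$$F/Q(\Omega)\le1-D+\Omega y+o(\Omega^{-2}).\tag{15}$$

Near equality forces the coefficients to be close to a lattice in a strong sense.

**Lemma 4.** *In the setting of Lemma 3, suppose that $G(0)\to1/2$ and $\sum_ja_j^4/y^2\to1$. Then there is $h'\sim h$ such that*
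$$\sum_j(1-\mu_j^2)\operatorname{dist}(2a_j/h',\mathbb Z)^2\to0.$$

*Proof.* Let $\Phi$ be the tilted characteristic function of $Y$. Fix a small $\kappa>0$. Let $K\ge0$ be the Fejér kernel with Fourier transform $(1-|s|/\kappa)_+$, so that $K(x)\le C_\kappa/(1+x^2)$.

Applying (13) to $K'$ shows that $\int K\,d\nu\to1$. By (10) and (12), for $1/2<\rho<1$,
$$\int K(x)(1-\cos2\pi\rho x)\,\nu(dx)\le C_\kappa(1-\rho)+o(1).$$
Express $\int K(x)e^{2\pi i\rho x}\nu(dx)$ by Fourier inversion and let $\rho\uparrow1$. We obtain

$$\frac1{h\sqrt{2\pi}}\int_{|s-2\pi|\le2\kappa}|\Phi(s)|\,ds\ge1-o(1).\tag{16}$$

Since $\sum_ja_j^2(a_j/y-1)^2=\sum_ja_j^4/y^2-1\to0$, the set
$$I=\{j:|a_j/y-1|\le\kappa,\ |\tilde\mu_j|\le\kappa\}$$
has $\sum_{j\in I}a_j^2\to1$. For $|s-2\pi|\le2\kappa$, equation (14) gives
$$|\Phi(s)|\le\exp\Big(-\frac{1-C\kappa}2\sum_{j\in I}\Big(\frac{sa_j}h-\pi\Big)^2\Big)\le\exp\Big(-\frac{(1-C'\kappa)(s-s_*)^2}{2h^2}\Big),$$
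where $s_*$ minimizes the sum of squares.

Suppose that $|\Phi|\le1-\varepsilon$ on this interval. The left side of (16) is then at most
$$\frac1{\sqrt{2\pi}}\int\min\{1-\varepsilon,\ e^{-(1-C'\kappa)v^2/2}\}\,dv.$$
This is less than 1 when $\kappa$ is small in terms of $\varepsilon$, which contradicts (16). Hence there are points $s\to2\pi$ with $|\Phi(s)|\to1$.

Put $h'=2\pi h/s$. The conclusion follows from (14), because $\sin^2\pi x\ge4\operatorname{dist}(x,\mathbb Z)^2$ and $1-\tilde\mu_j^2\ge e^{-2u_j}(1-\mu_j^2)$. ∎

## 4. *A Priori* Bounds

### 4.1. Uncertain parameters have known means and ranges

**Theorem 1.** *For independent parameters satisfying (K), as $\Omega\to\infty$,*

$$H(\Omega)=Q(\Omega)\Big(1+\frac{9+o(1)}{\Omega^2}\Big).$$

*Proof.* Under the hypotheses of Lemma 3, equations (5), (8) and (11) give

$$\begin{aligned}\Omega^2\Big(\frac F{Q(\Omega)}-1\Big)={}&9-\frac{(\Omega^3y-18)^2}{36}-\Omega^3y\,\big(1-2G(0)\big)\\&-\frac{\Omega^6}{36}\Big(\sum_ja_j^4-y^2\Big)-\frac{\Omega^4}2\sum_ja_j^2\Big(\mu_j+\frac{u_j}3\Big)^2+o(1).\end{aligned}\tag{17}$$

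Each subtracted term is at least $-o(1)$. For a competitive configuration with $\Omega^3y\to0$, the left side is $o(1)$ by Lemma 2. This proves the upper bound.

For the lower bound, take $k=\lceil\Omega^6/324\rceil$ coefficients equal to $k^{-1/2}$. Choose a common mean $\mu=-\Omega/(3\sqrt k)+O(1/k)$ for which $\Omega$ is a possible value of $S$. Then $D=O(\Omega^{-2})$ and $Y$ is integer-valued. Every subtracted term in (17) tends to zero. Lowering $\mu$ slightly gives the same bound for the event $S>\Omega$. ∎

*Remark 1.* Theorem 1 implies that $H(\Omega)\le(1+C/\Omega^2)Q(\Omega)$ for all $\Omega>0$, with an absolute constant $C$.

*Remark 2.* Independence cannot be replaced by a martingale condition. Stopping a long simple random walk at the threshold gives probabilities approaching $2Q(\Omega)$. Methods that also cover martingales therefore cannot prove Theorem 1.

### 4.2. Uncertain parameters are centered, are symmetric, or have bounded means

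**Theorem 2.** *As $\Omega\to\infty$, both $H_0(\Omega)$ and $H_s(\Omega)$ equal*

$$Q(\Omega)\Big(1+\frac{3+o(1)}{\Omega^2}\Big).$$

*This is the optimal dimension-free bound in each of the cases (C), (S) and (M), where in case (M) the bounds $\bar\mu_j$ are arbitrary and the set is enlarged as in Section 2.*

*Proof.* Write $\mu^-=\max\{-\mu,0\}$. Consider a two-point component of $\delta_j\xi_j$ with half-range $a_j$. The conditions defining $H_0$ give $a_j\le\delta_j$ and $a_j(1-\mu_j)\le\delta_j$, so $a_j(1+\mu_j^-)\le\delta_j$. After normalization, it therefore suffices to bound $F=\Pr\{S\ge\Omega'\}$ for configurations (3), where
$$\Omega'^2=\Omega^2+2A,\qquad A=\Omega^2\sum_ja_j^2\mu_j^-.$$
Note that $\Omega^2\le\Omega'^2\le3\Omega^2$.

We may assume that $F\ge Q(\Omega)$, so the configuration is competitive at $\Omega'$. By (5), (7) and (8), applied at $\Omega'$,
$$D\ge\frac{\Omega'^4y^2}{12}-\frac{\max_ju_j}3\,\Omega'^2\sum_ja_j^2\mu_j^--o(\Omega^{-2})\ge\frac{\Omega'^4y^2}{12}-A-o(\Omega^{-2}).$$
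The function $Q(x)e^{x^2/2}$ is decreasing, so $Q(\Omega')\le e^{-A}Q(\Omega)$. Now (15) gives
$$\ln\frac F{Q(\Omega)}\le\Omega'y-\frac{\Omega'^4y^2}{12}+o(\Omega^{-2})\le\frac{3+o(1)}{\Omega^2}.$$

For the lower bound, use $k$ symmetric signs with equal coefficients. As $k$ runs through even integers near $\Omega^6/36$, the increments of $\Omega\sqrt k$ are asymptotic to $6/\Omega^2$. We can thus choose an even $k\sim\Omega^6/36$ and an even integer $\ell$ with $0<\ell-\Omega\sqrt k=O(\Omega^{-2})$.

Apply Lemma 3 at the threshold $\Omega'=\ell/\sqrt k$. Here $D\sim3/\Omega^2$, $\Omega'y\sim6/\Omega^2$ and $G(0)\to1/2$. Finally, $\Omega'>\Omega$ and $Q(\Omega')=Q(\Omega)(1-O(\Omega^{-4}))$. ∎

## 5. The Exact Bound

We now return to case (K). Call a configuration *near-extremal* if $F\ge\exp(-\Omega^{-5})H(\Omega)$. By Theorem 1 and (17), such a configuration satisfies

$$\Omega^3y\to18,\qquad G(0)\to\frac12,\qquad\frac{\sum_ja_j^4}{y^2}\to1.\tag{18}$$

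Three lemmas convert it into a binomial. The first excludes strongly biased variables whose coefficients are comparable to $y$ or larger.

**Lemma 5.** *Fix $\varepsilon>0$. In a near-extremal configuration, $\mu_j\to0$ uniformly over the indices with $a_j\ge\varepsilon\Omega^{-3}$.*

*Proof.* Let $\mathcal E=\ln(H/Q)$ and $\lambda=-(\ln Q)'$. We first prove that

$$\mathcal E(x)\le\mathcal E(\Omega)+o\big(|x-\Omega|/\Omega\big)\qquad\text{for }|x-\Omega|\le\Omega^{-5/4}.\tag{19}$$

Take a configuration with $\Pr\{S\ge x\}\ge e^{-\tau}H(x)$, where $0<\tau\le\Omega^{-5}$. Let $\Lambda(v)=\ln\mathbf Ee^{vS}$ and $M=\mathbf E[S\mid S\ge x]$. Then $\Lambda(v)\le v^2/2$, so $M=O(\Omega)$. By (7), $\Lambda''(v)=1-O(\Omega^{-4})$ for $|v|\le1$.

For $|z|\le1/\Omega$, there is thus $v=z(1+O(\Omega^{-4}))$ with $\Lambda'(v)=z$. Tilting by $v$ and recentering gives a configuration with threshold $x-z$. By (4) and the concavity of $\ln Q$,

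$$\mathcal E(x-z)-\mathcal E(x)\ge z\big(M-\lambda(x)\big)-z^2-C|z|\Omega^{-3}-\tau.\tag{20}$$

By Theorem 1, the left side is at most $\omega/\Omega^2$ for some positive $\omega\to0$ depending only on $\Omega$. Taking $z=\pm(\sqrt\omega+\Omega^{-1})/\Omega$ gives $M-\lambda(x)=o(1/\Omega)$, uniformly in $\tau$. Now take $z=x-\Omega$ in (20) and let $\tau\downarrow0$. This proves (19).

In the given near-extremal configuration, condition on $X_j=a_j(\eta_j-\mu_j)$. This gives
$$F\le\mathbf EH(\Omega_j),\qquad\Omega_j=\frac{\Omega-X_j}{\sqrt{1-a_j^2}}.$$
By (7), $|\Omega_j-\Omega|\le3a_j\le\Omega^{-5/4}$. Also, $\Omega_j-\Omega\ge\Omega a_j^2/2-X_j-a_j^3$.

Write $\lambda=\lambda(\Omega)=\Omega+O(1/\Omega)$. By (19), the concavity of $\ln Q$ and Lemma 1(b),
$$\begin{aligned}-\Omega^{-5}\le\ln\frac F{H(\Omega)}&\le o(a_j/\Omega)-\frac{\lambda\Omega a_j^2}2+\lambda a_j^3+\frac{\lambda^2a_j^2}2-d(\lambda a_j,\mu_j)\\&\le o(a_j/\Omega)+O(a_j^2)-c\Omega^2a_j^2\mu_j^2.\end{aligned}$$
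Divide by $\Omega^2a_j^2$ and use $a_j\ge\varepsilon\Omega^{-3}$. ∎

Call a configuration *integral* if $a_j=n_j/\sqrt k$ for positive integers $n_j$, and

$$\Omega^6/400\le k=\sum_jn_j^2\le\Omega^6/300,\qquad\#\{j:n_j=1\}\ge k/2.$$

**Lemma 6.** *For all sufficiently large $\Omega$, every near-extremal configuration can be replaced by an integral configuration whose value of $F$ is at least as large.*

*Proof.* Write $B_j=(1+\eta_j)/2$ and $p_j=\mathbf EB_j$.

*Step 1: rounding the coefficients.* By (18), Lemma 4 applies. Put $w_j=2a_j/h'$ and $I=\{j:w_j\ge1/2\}$. For $j\in I$, let $n_j\ge1$ be a nearest integer to $w_j$, and set $r_j=w_j-n_j$. Lemmas 4 and 5 give

$$\max_{j\in I}|\mu_j|\to0,\qquad\|r\|_2\to0,\qquad\max_{j\notin I}w_j\to0,\qquad V:=\sum_{j\notin I}w_j^2p_j(1-p_j)\to0.\tag{21}$$

Multiply $h'$ by $\sum_In_jw_j/\sum_In_j^2$, which tends to 1, and redefine $w_j$ and $r_j$ while keeping $I$ and $n_j$. This preserves (21) and ensures that
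$$\sum_{j\in I}n_jr_j=0.$$

Let $k=\sum_In_j^2$ and $\theta=\Omega h'$. By (7), (18) and (21), we have $k\sim\Omega^6/324$ and $\theta\sim36/\Omega^2$, and $(1-o(1))k$ of the $n_j$ equal 1. Moreover,

$$k\le\sum_jw_j^2=k+O(\Omega^2),\qquad\sum_{j\in I}n_j^2(\mu_j^2+\theta^2n_j^2)=O(\Omega^2),\qquad\max_jn_j=O(\Omega^{3/2}).\tag{22}$$

Put $W=\sum_jw_jB_j$ and $N=\sum_In_jB_j$. Then $F=\Pr\{W-\mathbf EW\ge t\}$, where
$$t=\frac\theta4\sum_jw_j^2=\frac{\theta k}4+O(1),\qquad t\ge\frac{\Omega\sqrt k}2.$$

*Step 2: choosing an integer threshold.* A prime will denote the measure tilted by $e^{\theta N}$. For $j\in I$,
$$p_j'-p_j=\frac{\theta n_j}4+O\big(\theta n_j(\mu_j^2+\theta^2n_j^2)\big).$$
By (22), the orthogonality of $r$ and $n$, and the Cauchy–Schwarz inequality,
$$\mathbf E'N-\mathbf EN=\frac{\theta k}4+O(1),\qquad\sum_{j\in I}r_j(p_j'-p_j)=O(\|r\|_2/\Omega).$$

Choose an integer $m$ such that
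$$\Delta:=W-N-\mathbf EW-t+m$$
has $|\mathbf E'\Delta|\le1/2$. Put $z=\mathbf E\Delta=m-\mathbf EN-t$. Then
$$F=\Pr\{N-m+\Delta\ge0\},\qquad z=\mathbf E'\Delta+O(\|r\|_2/\Omega),\qquad m=\mathbf E'N+O(1).$$
Decompose $\Delta-\mathbf E'\Delta=\|r\|_2U+R$, where
$$U=\sum_{j\in I}\frac{r_j}{\|r\|_2}(B_j-p_j'),\qquad R=\sum_{j\notin I}w_j(B_j-p_j).$$
Set $U=0$ if $r=0$. The variable $R$ is independent of $(N,U)$ and has variance $V$. Let $s=\|r\|_2+V$, which tends to zero.

*Step 3: estimates on a level of $N$.* Let $\sigma^2=\mathrm{Var}'N\sim k/4$. We claim that

$$\mathbf E'\big[e^{|U|};N=\ell\big]\le Ck^{-1/2}\qquad\text{for every integer }\ell,\tag{23}$$

$$\sigma\sqrt{2\pi}\,\mathbf E'\big[e^{i\zeta U};N=\ell\big]=\mathbf E'e^{i\zeta U}+o(1)\qquad\text{for }|\zeta|\le1,\ |\ell-m|\le\Omega^{5/2}.\tag{24}$$

For (23), tilt further by $e^{\pm U}$. The normalizing constant is at most $e^{1/8}$, and each log-odds changes by at most 1. At least $k/2$ unit-weight variables still have success probabilities bounded away from 0 and 1. Fourier inversion then bounds every point probability of $N$ by $Ck^{-1/2}$.

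For (24), let $f_j(x)=\mathbf E'e^{ix(B_j-p_j')}$, $\alpha_j=vn_j/\sigma$ and $\beta_j=\zeta r_j/\|r\|_2$, with $\beta_j=0$ if $r=0$. The left side of (24) equals
$$\frac1{\sqrt{2\pi}}\int_{|v|\le\pi\sigma}e^{-iv(\ell-\mathbf E'N)/\sigma}\prod_{j\in I}f_j(\alpha_j+\beta_j)\,dv.$$
The unit-weight factors bound the product by $Ce^{-cv^2}$. Indeed,
$$\sin^2\frac{\alpha+\beta}2\ge\frac12\sin^2\frac\alpha2-\frac{\beta^2}4\qquad\text{and}\qquad\sum_j\beta_j^2\le1.$$
For fixed $v$ we have $\max_j|\alpha_j|\to0$, and direct calculation gives
$$\frac{f_j(\alpha_j+\beta_j)}{f_j(\alpha_j)f_j(\beta_j)}=1-p_j'(1-p_j')\alpha_j\beta_j+O\big(|\alpha_j\beta_j|(|\alpha_j|+|\beta_j|)\big).$$
The product of these ratios tends to 1, because $\sum_j\alpha_j\beta_j=0$ and $\max_j|p_j'-1/2|\to0$. The central limit theorem gives $\prod_jf_j(\alpha_j)\to e^{-v^2/2}$. Dominated convergence proves (24).

A subscript $m$ will denote conditioning on $N=m$. This conditional law is the same before and after tilting. By (23) and (24), $\mathbf E_me^{|U|}\le C$ and $\mathbf E_me^{i\zeta U}=\mathbf E'e^{i\zeta U}+o(1)$.

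Comparing imaginary parts gives $|\zeta\mathbf E_mU|\le C|\zeta|^3+o(1)$, so $\mathbf E_mU\to0$. If $r\ne0$, then $|\mathbf E'e^{iU}|\le1-c$. Consequently $\mathbf E_m|U-b|\ge1-|\mathbf E_me^{iU}|\ge c'$ for every real $b$.

The terms of $R$ are bounded by $\varepsilon:=\max\{\sqrt V,\max_{j\notin I}w_j\}$, which tends to zero. When $V>0$, Bennett's (1962) inequality gives
$$\Pr\{|R|\ge x\}\le2\big(eV/(\varepsilon x)\big)^{x/\varepsilon}.$$
Hence $\Pr\{|R|\ge q/8\}\le2(CV^2)^q$ for all integers $q\ge1$. Together with (23), this yields

$$\Pr{}'\{N=\ell,\ |\Delta-\mathbf E'\Delta|\ge q/4\}\le Ck^{-1/2}(Cs^2)^q\qquad\text{for all integers }\ell\text{ and }q\ge1.\tag{25}$$

It also yields $\mathbf E|R|\ge V-\mathbf E[R^2;|R|>1]=V-O(V^2)$. Combining these estimates and using the independence of $R$, we obtain

$$\mathbf E_m\Delta=z+o(\|r\|_2),\qquad\mathbf E_m|\Delta|\ge c(s+|z|).\tag{26}$$

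*Step 4: the cost of being off the lattice.* Let $T=\Pr\{N\ge m\}$ and $f=\Pr\{N=m\}$. Splitting according to the value of $N$ gives
$$F\le T-f\Pr\nolimits_m\{\Delta<0\}+\sum_{q\ge1}\Pr\{N=m-q,\ \Delta\ge q\}.$$
The $q$th term of the sum equals
$$fe^{\theta q}\,\frac{\Pr'\{N=m-q,\ \Delta\ge q\}}{\Pr'\{N=m\}}.$$
By (24) and (25), the sum is $O(fs^2)$. In particular, $T\ge F/2$ for large $\Omega$.

For every real $x$,
$$x+\mathbf 1_{\{x<0\}}\ge\tfrac13|x|-\tfrac43|x|\mathbf 1_{\{x<-3/4\}}.$$
Apply this to $\Delta$ and take the expectation $\mathbf E_m$. The last term contributes $O(s^2)$ by (25). By (26), we get $\Pr_m\{\Delta<0\}+z\ge c(s+|z|)$. Therefore

$$F\le T+fz-cf(s+|z|).\tag{27}$$

*Step 5: restoring the deviation.* Tilt the original law of $N$ by $e^{vN}$ so that its mean increases by $z$. This requires $v=(1+o(1))4z/k$. The threshold $m$ then exceeds the new mean by exactly $t$.

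Let $M=\mathbf E[N-\mathbf EN\mid N\ge m]$. We have $M\ge t+z$. The bound following (4), with $T\ge Q(\Omega)/2$, gives $M\le(1+o(1))\Omega\sqrt k/2$. Hence $M\sim\theta k/4$. Also, by (23) and (24),
$$\frac Tf=\sum_{q\ge0}e^{-\theta q}\,\frac{\Pr'\{N=m+q\}}{\Pr'\{N=m\}}\sim\frac1\theta.$$
By (4), the new probability of $\{N\ge m\}$ is at least
$$T\exp(vM-kv^2/8)\ge T+fz-o(f|z|).$$
This is at least $F$ by (27). Since $t\ge\Omega\sqrt k/2$, the tilted variables with coefficients $n_j/\sqrt k$ form the required configuration. ∎

**Lemma 7.** *For all sufficiently large $\Omega$, the following holds. In a competitive integral configuration, replace a variable with weight $n\ge2$ and mean $\mu$ by $n^2$ independent variables with weight 1 and mean $\mu/n$. Then $F$ increases.*

*Proof.* Let $N=\sum_jn_jB_j$ and $m=\lceil\mathbf EN+\Omega\sqrt k/2\rceil$, so that $F=\Pr\{N\ge m\}$. Let $N^*$ be the corresponding sum after the replacement, minus the integer $n(n-1)/2$. Then $\mathbf EN^*=\mathbf EN$ and $k$ is unchanged. We must show that $\Pr\{N^*\ge m\}>\Pr\{N\ge m\}$.

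Put $\theta=2\Omega/\sqrt k$ and $\lambda=\theta+is$. By Fourier inversion, the difference of the two probabilities is a positive multiple of

$$\int_{-\pi}^{\pi}\frac{\mathbf Ee^{\lambda N^*}-\mathbf Ee^{\lambda N}}{\mathbf Ee^{\theta N}}\ \frac{e^{-ism}}{1-e^{-\lambda}}\,ds.\tag{28}$$

By (7), $\theta n\to0$. Note that $n^2d_0(\lambda/2,\mu/n)=n^{-2}d_0(\lambda n/2,\mu)$. For $|s|\le\theta$, Lemma 1(a) therefore gives
$$\ln\frac{\mathbf Ee^{\lambda N^*}}{\mathbf Ee^{\lambda N}}=d(\lambda n/2,\mu)-n^2d(\lambda/2,\mu/n)=d_*\big(1+O(|s|/\theta+\theta n)\big),$$
where $d_*=(1-n^{-2})\,d_0(\theta n/2,\mu)$. We have $d_*\to0$, and $d_*\ge c\theta^4$ by (5).

By Lemma 2, under the tilt $e^{\theta N}$ the sum $N$ has mean $m+O(1)$ and variance $\sigma^2\sim k/4$, and it is asymptotically normal. At least $k/4$ of the unit-weight variables have $|\tilde\mu_j|\le1/2$. Hence, for $|s|\le\pi$,
$$|\mathbf Ee^{\lambda N}|+|\mathbf Ee^{\lambda N^*}|\le Ce^{-cks^2}\,\mathbf Ee^{\theta N}.$$

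Substitute $s=v/\sigma$ and note that $\theta\sigma\sim\Omega$. By dominated convergence, the range $|s|\le\theta$ contributes $(1+o(1))\sqrt{2\pi}\,d_*/(\theta\sigma)$ to (28). The remaining range contributes $O(e^{-c\Omega^2}/\theta)$, which is negligible because $d_*/\sigma\ge c\Omega^{-11}$. Thus (28) is positive. ∎

**Theorem 3.** *There is an absolute constant $\Omega_0$ such that, for every $\Omega\ge\Omega_0$, the optimal dimension-free bound for independent parameters satisfying (K) is*

$$H(\Omega)=\max_{k,m}\ \Pr\left\{\mathrm{Bin}\left(k,\ \frac mk-\frac\Omega{2\sqrt k}\right)\ge m\right\}.\tag{29}$$

*The maximum is over integers $k\ge1$ and $m$ with $\Omega\sqrt k/2\le m\le k$. As $\Omega\to\infty$, every maximizer has $k\sim\Omega^6/324$ and success probability $1/2-(3+o(1))/\Omega^2$.*

*Proof.* Let $p=m/k-\Omega/(2\sqrt k)$. Taking $\delta_j=k^{-1/2}$ and $\xi_j=2(B_j-p)$ in (2), with $B_j$ independent Bernoulli variables of mean $p$, gives the binomial tail in (29). Hence $H$ is at least the right side for every $\Omega>0$. Decreasing $p$ slightly gives the same supremum for strict violation.

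Conversely, take any near-extremal configuration. By Lemma 6, we may replace it by an integral one without decreasing $F$. Apply Lemma 7 repeatedly; each step preserves both integrality and competitiveness. After finitely many steps, all weights equal 1.

The original value of $F$ is therefore at most $\Pr\{\sum_{j=1}^kB_j\ge m\}$, where the $B_j$ are independent Bernoulli variables with average mean $\bar p$, and
$$k\bar p+\Omega\sqrt k/2\le m\le k.$$
Hoeffding (1956, Theorem 4) proved that such a probability is at most $\Pr\{\mathrm{Bin}(k,\bar p)\ge m\}$ for every integer $m\ge k\bar p+1$. Increasing $\bar p$ to $m/k-\Omega/(2\sqrt k)$ gives a term of (29).

Only the finitely many pairs with $k\le\Omega^6/300$ arise in this way. Letting $F$ approach $H(\Omega)$ proves (29) and shows that the maximum is attained. Every maximizer is near-extremal, so (17) gives $\Omega^3/\sqrt k\to18$ and $2p-1=-\Omega/(3\sqrt k)+o(\Omega^{-2})$. ∎

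**Example 1.** The binomial construction gives a valid lower bound at every radius. For $\Omega=3$, the choice $k=m=4$ has $p=1/4$ and gives $H(3)\ge1/256\approx0.0039$. For comparison, $Q(3)\approx0.00135$, the bound of Pinelis (2006) is about $0.0077$, and $e^{-9/2}\approx0.0111$. In particular, $(1+9/\Omega^2)Q(\Omega)$ is *not* an upper bound at this radius, so the error term in Theorem 1 cannot simply be dropped.

## 6. Implementation

A modeler usually fixes a violation probability $\epsilon$ and seeks the smallest safe radius. Let $p_{k,m}(\epsilon)$ solve $\Pr\{\mathrm{Bin}(k,p)\ge m\}=\epsilon$. This is the $\epsilon$-quantile of the $\mathrm{Beta}(m,k-m+1)$ distribution. Let $z_\epsilon=Q^{-1}(\epsilon)$.

**Corollary 3.1.** *For all sufficiently small $\epsilon$, the smallest radius that guarantees violation probability at most $\epsilon$ in case (K), in every dimension, is*

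$$\Omega^*(\epsilon)=\sup_{1\le m\le k}2\sqrt k\Big(\frac mk-p_{k,m}(\epsilon)\Big)=z_\epsilon+\frac{9+o(1)}{z_\epsilon^3}.$$

*In cases (C), (S) and (M), the infimum of the safe radii is $z_\epsilon+(3+o(1))/z_\epsilon^3$.*

*Proof.* All terms of (29) are at most $\epsilon$ exactly when $\Omega$ is at least the displayed supremum. By the central limit theorem, this supremum is at least $z_\epsilon$, so Theorem 3 applies when $\epsilon$ is small. The expansions follow from Theorems 1 and 2, since $Q(z+s)/Q(z)=1-(1+o(1))zs$ as $z\to\infty$ with $zs\to0$. ∎

The robust counterpart remains the same second-order cone constraint. Only its radius changes.

## 7. Comparisons of *a priori* bounds

Table 1 compares the leading terms of the dimension-free bounds. The last two rows are optimal.

**Table 1.** Dimension-free bounds for ellipsoidal and interval + ellipsoidal sets, to leading order as $\Omega\to\infty$ and $z=z_\epsilon\to\infty$.

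| Source | Cases | Bound divided by $Q(\Omega)$ | Safe radius minus $z$ |
|---|---|---|---|
| Hoeffding (1963) | all | $\sqrt{2\pi}\,\Omega$ | $(\ln z)/z$ |
| Pinelis (2006) | all | $5.70$ | $1.74/z$ |
| Pinelis (1994) | (C), (S) | $4.46$ | $1.50/z$ |
| Bentkus and Dzindzalieta (2015) | (S) | $3.18$ | $1.16/z$ |
| Pinelis (2012) | (S) | $1+14.1/\Omega$ | $14.1/z^2$ |
| Theorems 1 and 3 | (K) | $1+9/\Omega^2$ | $9/z^3$ |
| Theorem 2 | (C), (S), (M) | $1+3/\Omega^2$ | $3/z^3$ |

Bound (GMF2′) of Guzman et al. (2016) depends on $|J|$ and can be smaller than the dimension-free optimum when there are few uncertain parameters. When $|J|$ is at least a constant times $\Omega^6$, it is asymptotic to $e^{-\Omega^2/2}$. Theorem 2 then improves on it by a factor asymptotic to $\sqrt{2\pi}\,\Omega$.

The comparison also shows what each assumption is worth. Knowing that the means are centered reduces the second-order constant from 9 to 3. Assuming symmetry as well gives no further reduction at this order.

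## 8. Conclusions

For independent parameters with known means and ranges, the optimal dimension-free *a priori* bound for a sufficiently large ellipsoid is a binomial tail. Equal coefficients, which maximize the exponential estimate, also maximize the true probability. The worst case uses a finite number of them, about $\Omega^6/324$, because the gain from lattice structure balances the loss from lighter-than-normal tails.

These results are for large radii. The proof gives no numerical value for $\Omega_0$, so it does not certify (29) at a specified practical radius. We have not determined whether (29) holds for every $\Omega$. In cases (C), (S) and (M), we obtain the sharp second-order term but no exact formula. For symmetric signs, the corresponding equal-coefficient formula is known to fail at some thresholds (see Pinelis, 2015, and the work of Zhubr discussed there).
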